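\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Private Learning Implies Online Learning: \\ A Reduction Without Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gonen, Hazan and Moran showed that a pure differentially private learner with sample complexity $m_0$ can be efficiently converted into an online learner that makes $O(m_0\ln T)$ expected mistakes in $T$ rounds. They build a weak learner for oblivious adversaries, extend it to adaptive adversaries, and then apply online boosting.

We replace these three stages by a single weighted vote. The analysis takes about a page, and its only external ingredient is Hoeffding's inequality. It also improves the mistake bound to $O(m_0)$.
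\end{abstract}

\section{Introduction}

A \emph{differentially private learner} must be insensitive to each of its examples, while an \emph{online learner} must cope with examples chosen by an adversary. Feldman and Xiao~\cite{FX} proved that every class which is learnable with pure differential privacy is also learnable online. Motivated by a question of Neel, Roth and Wu~\cite{NRW}, Gonen, Hazan and Moran~\cite{GHM} made this implication algorithmic:
\begin{center}
{\it Oracle access to a pure private learner suffices for efficient online learning.}
\end{center}
Their proof combines the regret bound of Multiplicative Weights, a reduction from adaptive to oblivious adversaries, and the online boosting theorem of~\cite{BKL}.

In this paper we give a direct proof. Our learner stores the examples on which it has erred. In every round it draws new hypotheses by running the private learner on a dummy sample. It then lets them vote, halving the weight of each hypothesis once for every stored example that it misclassifies.

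\subsection{Main result}

\begin{thm}\label{thm:main}
Let $\mathcal{A}$ be a pure differentially private PAC learner for a class $\mathcal{H}$ in the realizable setting, with sample complexity $m(\cdot,\cdot)$, and put $m_0:=m(1/4,1/2)$. For every horizon $T\ge2$ and every adaptive realizable adversary, the expected number of mistakes of Algorithm~\ref{alg:vote} is at most
\[
3m_0+17 .
\]
In each round the algorithm makes $N=O(e^{m_0}\ln T)$ calls to $\mathcal{A}$. It evaluates the returned hypotheses $O(m_0N)$ times in expectation, and never more than $TN$ times.
\end{thm}

Definitions appear in Section~\ref{sec:pre}. In the realizable setting the regret equals the number of mistakes, so Theorem~\ref{thm:main} implies the $O(m_0\ln T)$ regret bound of~\cite[Theorem~1]{GHM}, under the same assumptions.

\paragraph{Efficiency.}
We use the word ``efficient'' in the sense of~\cite{GHM}, where $\mathcal{A}$ is an oracle and $m_0$ is regarded as a constant. Their algorithm maintains $\Theta(T\ln T)$ copies of Multiplicative Weights, each over $\Theta(e^{m_0})$ outputs of $\mathcal{A}$. The two reductions therefore make the same order of oracle calls in total.\footnote{This compares the algorithms as specified. The constant in the exponent is not optimized in either; the argument of~\cite{GHM} would allow $e^{0.1m_0}$.} Bun~\cite{Bun} showed that if one-way functions exist, then the running time cannot in general be made polynomial in $m_0$.

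\paragraph{Proof overview.}
Let $P_0$ be the output distribution of $\mathcal{A}$ on a dummy sample. Like~\cite{GHM}, we start from an observation of Beimel, Nissim and Stemmer~\cite{BNS}: for any realizable list of examples, the hypotheses that err on at most a quarter of the list have $P_0$-measure at least $2^{-d}$, where $d=O(m_0)$. We use this observation differently in two respects.

First, we apply it to \emph{the learner's own mistakes} rather than to all $T$ examples. If the learner errs $M$ times, then the good hypotheses err on at most $M/4$ of these examples, and the usual weighted majority calculation gives
\[
M\le \frac{16}{5}\Bigl(\frac{M}{4}+d\Bigr).
\]
Since $16/5<4$, this already bounds $M$, and nothing is left to boost.

Second, our pool of experts is \emph{the distribution $P_0$ itself} rather than a sample drawn from it at the outset. An adaptive adversary may discover the weaknesses of a sample, but $P_0$ is good for all realizable lists at once. We sample only to estimate the outcome of the current vote, so adaptive adversaries need no separate treatment.

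\subsection{Related work}

\paragraph{Private and online learning.}
Feldman and Xiao~\cite{FX} used communication complexity to bound the Littlestone dimension of $\mathcal{H}$ by $O(m_0)$. Together with~\cite{Lit}, this gives a learner with $O(m_0)$ mistakes, but with no guarantee of efficiency. Apart from~\cite{GHM}, the work closest to ours is by Bun, Gaboardi and Sivakumar~\cite{BGS}. They simplified the proof of this dimension bound by running weighted majority on a class drawn from a probabilistic representation of $\mathcal{H}$. Their argument compares the learner with an expert that may err on a quarter of the whole sequence. This suffices to bound the dimension, but does not give an efficient learner with sublinearly many mistakes.

\paragraph{Boosting the pool.}
Another approach is to boost the representation offline, until a sampled pool is likely to contain a hypothesis consistent with all $T$ examples~\cite{BNS,AMSY}. Li, Wang and Ye~\cite{LWY} obtain online learners in this way which are themselves private. This approach needs a boosting theorem, its pool size is a power of $T$ whose exponent grows with $m_0$, and its guarantee is for oblivious adversaries.

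\paragraph{Weighted votes.}
The ingredients of our learner are classical. The halving of weights and the use of the total weight as a potential are due to Littlestone and Warmuth~\cite{LW}. Updating only after mistakes is a standard device of the mistake-bound model~\cite{Lit}. Goldman, Rivest and Schapire~\cite{GRS} used randomized approximations of a majority vote that is too large to compute. Our contribution is to observe that, applied to $P_0$, these ideas give the whole reduction.

\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{PAC learning}

Fix a domain $\mathcal{X}$ and a class $\mathcal{H}$ of hypotheses $\mathcal{X}\to\{-1,1\}$. An \emph{example} is a pair $(x,y)\in\mathcal{X}\times\{-1,1\}$. The risk of a hypothesis $h$ under a distribution $\mathcal{D}$ over examples is $L_{\mathcal{D}}(h):=\Pr_{(x,y)\sim\mathcal{D}}[h(x)\ne y]$. We call $\mathcal{D}$ \emph{realizable} if $L_{\mathcal{D}}(c)=0$ for some $c\in\mathcal{H}$. Likewise, a finite list $S$ of examples is realizable if some $c\in\mathcal{H}$ labels all of them correctly. Lists may contain repetitions. We write $|S|$ for the length of $S$, and $S\circ(x,y)$ for $S$ with $(x,y)$ appended.

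\begin{defn}\textbf{(PAC learning)}
An algorithm $\mathcal{A}$ learns $\mathcal{H}$ in the realizable setting with sample complexity $m(\alpha,\beta)$ if the following holds for every realizable $\mathcal{D}$. Given $m(\alpha,\beta)$ independent examples from $\mathcal{D}$, with probability at least $1-\beta$ it returns a hypothesis $h$, not necessarily in $\mathcal{H}$, with $L_{\mathcal{D}}(h)\le\alpha$.
\end{defn}

\subsection{Differential privacy}

\begin{defn}\textbf{(Pure differential privacy~\cite{DMNS})}
An algorithm $\mathcal{A}$ is $\epsilon$-differentially private if
\[
\Pr[\mathcal{A}(Z)\in G]\le e^{\epsilon}\Pr[\mathcal{A}(Z')\in G]
\]
for every measurable set $G$ of hypotheses and all samples $Z,Z'$ of equal size that differ in one entry.
\end{defn}

Following the convention of~\cite{GHM}, a \emph{private} learner is one with $\epsilon=0.1$.

\subsection{Online learning}

In each round $t=1,\ldots,T$ the learner picks a rule $f_t:\mathcal{X}\to\{-1,1\}$ and, simultaneously, the adversary picks an example $(x_t,y_t)$. Both are then revealed, and the learner makes a \emph{mistake} if $f_t(x_t)\ne y_t$. The adversary is \emph{adaptive}: its choice may depend on everything that happened in earlier rounds, including the learner's coin tosses in those rounds. It is \emph{realizable} if the list of examples it produces is always realizable. It need not commit to a target in advance.

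\subsection{Hoeffding's inequality}

\begin{thm}[\cite{Hoe}]\label{thm:hoeffding}
If $X_1,\ldots,X_N$ are i.i.d.\ random variables in $[-1,1]$ with mean $\mu>0$, then $\Pr[X_1+\cdots+X_N\le0]\le\exp(-N\mu^2/2)$.
\end{thm}

\section{The Reduction and its Analysis}

We first describe the learner. We then show that the total weight of its experts cannot shrink many times, and that a mistake is unlikely unless it shrinks this weight.

\subsection{The Online Learner}

Fix an arbitrary sample $Z_0$ of size $m_0$. Let $P_0$ be the distribution of $\mathcal{A}(Z_0)$, where $\mathcal{A}$ is always run with $\alpha=1/4$ and $\beta=1/2$. For a list $S$ of examples, define the \emph{weight} of a hypothesis and the \emph{total weight} by
\[
w_S(h):=2^{-(\text{number of entries of $S$ misclassified by $h$})},
\qquad
W(S):=\mathbb{E}_{h\sim P_0}[w_S(h)] .
\]
The total weight is used only in the analysis. Finally, set
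\[
d:=\log_2\bigl(2e^{0.1m_0}\bigr),
\qquad
N:=\bigl\lceil 100\cdot2^{10d}\ln T\bigr\rceil=O(e^{m_0}\ln T).
\]

\begin{algorithm}[ht]
\caption{Weighted vote using a private oracle}
\label{alg:vote}
\begin{algorithmic}
\State $S_1:=$ the empty list
\For{$t=1$ to $T$}
\State Draw $h_1,\ldots,h_N\sim P_0$ by $N$ new independent calls to $\mathcal{A}(Z_0)$
\State Predict with $f_t(x):=\operatorname{sign}\bigl(\sum_{j=1}^N w_{S_t}(h_j)\,h_j(x)\bigr)$ \Comment{$\operatorname{sign}(0):=1$}
\State Observe $(x_t,y_t)$
\State $S_{t+1}:=S_t\circ(x_t,y_t)$ if $f_t(x_t)\ne y_t$, and $S_{t+1}:=S_t$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Keeps the Total Weight Large}

\begin{lem}\label{lem:weight}
If $S$ is realizable and $W(S)\le(4/5)^{|S|}$, then $|S|\le16d$ and $W(S)\ge2^{-5d}$.
\end{lem}

\begin{proof}
The empty list has total weight $1$, so assume that $k:=|S|\ge1$. Let $\mathcal{D}$ be the distribution of a uniformly random entry of $S$. It is realizable. Put $G:=\{h:L_{\mathcal{D}}(h)\le1/4\}$.

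Any sample $Z$ of size $m_0$ can be turned into $Z_0$ by changing its entries one at a time, so privacy gives $\Pr[\mathcal{A}(Z)\in G]\le e^{0.1m_0}P_0(G)$. By the PAC guarantee, the average of the left-hand side over $Z\sim\mathcal{D}^{m_0}$ is at least $1/2$. Hence $P_0(G)\ge2^{-d}$.

Every $h\in G$ has $w_S(h)\ge2^{-k/4}$. Since $(5/4)^{16}>2^5$, we obtain
\[
2^{-d-k/4}\;\le\;W(S)\;\le\;(4/5)^k\;\le\;2^{-5k/16}.
\]
Comparing the two ends gives $k\le16d$. The first inequality then gives $W(S)\ge2^{-5d}$.
\end{proof}

\subsection{Mistakes Shrink the Total Weight}

Call round $t$ \emph{easy} if
\begin{equation}\label{eq:easy}
W(S_t)\ge2^{-5d}
\qquad\text{and}\qquad
W\bigl(S_t\circ(x_t,y_t)\bigr)>\tfrac45\,W(S_t).
\end{equation}

\begin{lem}\label{lem:easy}
With probability at least $1-1/T$, Algorithm~\ref{alg:vote} makes no mistake in any easy round.
\end{lem}

\begin{proof}
Fix $t$, and condition on the first $t-1$ rounds and on $(x_t,y_t)$. This determines $S:=S_t$ and $S':=S_t\circ(x_t,y_t)$, and hence whether round $t$ is easy. Suppose that it is. The hypotheses $h_1,\ldots,h_N$ of round $t$ are still independent draws from $P_0$, so the variables
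\[
X_j:=y_t\,h_j(x_t)\,w_S(h_j)
\]
are i.i.d.\ in $[-1,1]$. A mistake requires $\sum_jX_j\le0$.

The weight $w_{S'}(h_j)$ equals $w_S(h_j)$ if $h_j(x_t)=y_t$, and $w_S(h_j)/2$ otherwise. In both cases $X_j=4w_{S'}(h_j)-3w_S(h_j)$. Thus, by~\eqref{eq:easy},
\[
\mathbb{E}[X_j]=4W(S')-3W(S)>\frac{W(S)}{5}\ge\frac{2^{-5d}}{5}.
\]
By Theorem~\ref{thm:hoeffding}, the probability of a mistake is at most $\exp(-N2^{-10d}/50)\le1/T^2$. A union bound over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a run with no mistake in any easy round. Every $S_t$ is realizable, being a sublist of the adversary's examples. We show by induction that
\[
W(S_t)\le(4/5)^{|S_t|}\qquad\text{for } t=1,\ldots,T+1.
\]
For $t=1$ both sides equal $1$, and a round without a mistake changes neither side. If round $t$ has a mistake, then it is not easy. The first condition in~\eqref{eq:easy} holds by the induction hypothesis and Lemma~\ref{lem:weight}, so the second must fail. That is, $W(S_{t+1})\le\frac45W(S_t)$, which completes the induction.

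By Lemma~\ref{lem:weight}, the number of mistakes in such a run is $|S_{T+1}|\le16d$. By Lemma~\ref{lem:easy}, the other runs have total probability at most $1/T$, and each has at most $T$ mistakes. The expected number of mistakes is therefore at most
\[
16d+1=\frac{1.6}{\ln2}\,m_0+17\le3m_0+17 .
\]

As for the cost, in round $t$ the algorithm calls $\mathcal{A}$ exactly $N$ times, evaluates each returned hypothesis at $|S_t|+1$ points, and adds $N$ numbers of $O(|S_t|+1)$ bits. We always have $|S_t|+1\le T$, and we have just shown that $\mathbb{E}|S_t|\le3m_0+17$.
\end{proof}

\section{Discussion}

A weighted vote over the outputs of a private learner, updated only on mistakes, is already a strong online learner against adaptive adversaries. Its mistake bound is optimal as a function of $m_0$, up to a constant factor. Indeed, the class of all functions on $n$ points has a pure private learner with $m_0=O(n)$~\cite{KLNRS}, and presenting these points with random labels forces $n/2$ expected mistakes on any learner.

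Our argument does not address the two extensions proposed in~\cite{GHM}. In both cases the obstacle is Lemma~\ref{lem:weight}, which is the only place where the assumptions on $\mathcal{A}$ are used.
\begin{itemize}
\item Under approximate privacy, replacing all $m_0$ entries of a sample introduces an additive error, which can make the lower bound on $P_0(G)$ vacuous.
\item In the agnostic setting, every member of $\mathcal{H}$ may misclassify half of the learner's list of mistakes, and the lower bound on the total weight no longer applies.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AMSY}
N.~Alon, S.~Moran, H.~Schefler, and A.~Yehudayoff.
A unified characterization of private learnability via graph theory.
In \emph{COLT}, 2024. arXiv:2304.03996.

\bibitem{BNS}
A.~Beimel, K.~Nissim, and U.~Stemmer.
Characterizing the sample complexity of pure private learners.
\emph{Journal of Machine Learning Research}, 20, 2019.

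\bibitem{BKL}
A.~Beygelzimer, S.~Kale, and H.~Luo.
Optimal and adaptive algorithms for online boosting.
In \emph{ICML}, 2015. arXiv:1502.02651.

\bibitem{Bun}
M.~Bun.
A computational separation between private learning and online learning.
In \emph{NeurIPS}, 2020. arXiv:2007.05665.

\bibitem{BGS}
M.~Bun, M.~Gaboardi, and S.~Sivakumar.
Multiclass versus binary differentially private PAC learning.
In \emph{NeurIPS}, 2021. arXiv:2107.10870.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{FX}
V.~Feldman and D.~Xiao.
Sample complexity bounds on differentially private learning via communication complexity.
In \emph{COLT}, 2014.

\bibitem{GRS}
S.~A. Goldman, R.~L. Rivest, and R.~E. Schapire.
Learning binary relations and total orders.
\emph{SIAM Journal on Computing}, 22(5):1006--1034, 1993.

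\bibitem{GHM}
A.~Gonen, E.~Hazan, and S.~Moran.
Private learning implies online learning: An efficient reduction.
In \emph{NeurIPS}, 2019. arXiv:1905.11311.

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KLNRS}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
\emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem{LWY}
B.~Li, W.~Wang, and P.~Ye.
The limits of differential privacy in online learning.
In \emph{NeurIPS}, 2024. arXiv:2411.05483.

\bibitem{Lit}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem{LW}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2):212--261, 1994.

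\bibitem{NRW}
S.~Neel, A.~Roth, and Z.~S. Wu.
How to use heuristics for differential privacy.
In \emph{FOCS}, 2019.

\end{thebibliography}

\end{document}
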